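# Real Neighbor Systems, Jump Systems, and Rigidity of M-Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a neighbor system one can move from any member toward any other by changing one coordinate, or two coordinates by equal amounts. We drop integrality and study all compact neighbor systems in $\mathbb R^n$. These are the compact sets on which the greedy algorithm works under all bounds on the variables. We prove that each of them splits canonically into one bisubmodular polytope and countably many jump systems, and that separable convex minimization splits with it. Different step lengths can meet only at coordinate values whose feasibility depends on at most one other coordinate.

We then consider Lipschitz functions on compact sets with constant coordinate sum, where $n\ge3$ and no proper partial sum is constant. If pairwise transfers detect nonoptimality under all bounds and linear perturbations, then the function is either convex or an M-convex function on a lattice. In this setting the M-convex exchange axiom, with no step length prescribed, therefore has exactly the discrete and the continuous M-convex functions as its models.

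## 1 Introduction

Hartvigsen [7] defined neighbor systems as sets of integral vectors with an exchange property that leaves the length of a step open. The property makes sense for real vectors too. Let $E$ be a set of $n$ indices, let $\chi_e$ be the unit vector of $e\in E$, and put

$$U=\{\pm\chi_e\mid e\in E\},\qquad D=U\cup\{p+q\mid p,q\in U,\ p\ne\pm q\}.$$

A *box* is a product of compact intervals, and $[x,y]$ is the smallest box containing $x$ and $y$. We call a nonempty compact set $\mathcal F\subseteq\mathbb R^E$ a *neighbor system* if it satisfies:

> **(NS)** If $x,y\in\mathcal F$ and $x(e)\neq y(e)$, then $x+\alpha d\in\mathcal F\cap[x,y]$ for some $\alpha>0$ and $d\in D$ with $d(e)\ne0$.

The neighbor systems contained in $\mathbb Z^E$ are the finite all-neighbor systems of [7]. The known theories built on such exchanges assume from the outset either convexity or a lattice. We ask how much of that assumption already follows from the exchange property.

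**Bisubmodular Polytopes.** A polytope is bisubmodular exactly when each of its edges is parallel to a vector in $D$ [1, 3]. Those with constant coordinate sum are the *base polytopes* [6]. The greedy algorithm optimizes the coordinates one by one, in order of decreasing absolute weight. It solves every linear problem over a compact set exactly when the convex hull is bisubmodular [5, 12, 13].

**Jump Systems.** Write $\mathrm{inc}(x,y)=\{p\in U\mid p\cdot(y-x)>0\}$. A nonempty set $\mathcal J\subseteq\mathbb Z^E$ is a *jump system* [4] if, for $x,y\in\mathcal J$ and $p\in\mathrm{inc}(x,y)$, either $x+p\in\mathcal J$ or $x+p+q\in\mathcal J$ for some $q\in\mathrm{inc}(x+p,y)$. Jump systems with constant coordinate sum are the *M-convex sets* [10]. Separable convex functions can be minimized on jump systems greedily [2] and in polynomial time [15].

**Integral Neighbor Systems.** The closest earlier work is that of Shioura [14]. He proved that replacing coordinates by their ranks turns an integral neighbor system into a jump system. He also characterized these systems by the convex hulls of their intersections with boxes. His work leaves open which spacings of the coordinate values can occur. His algorithm for separable convex minimization has a running time polynomial in the step length, and he points out that passing to ranks destroys convexity of the objective [14, Remark 6.1].

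**M-Convex Functions.** These functions are defined by the inequality

$$f(x)+f(y)\ \ge\ f(x-\alpha(\chi_i-\chi_j))+f(y+\alpha(\chi_i-\chi_j)).\tag{1.1}$$

It must hold for all $x,y$ in the domain, every $i$ with $x(i)>y(i)$, and some $j$ with $x(j)<y(j)$. The discrete theory takes the domain in $\mathbb Z^E$ and $\alpha=1$ [10]. The continuous theory takes $f$ convex and all sufficiently small $\alpha$ [11]. Iwamasa's recent extension to classical root systems [8] also works with lattices and convex polyhedra.

The following examples show that a neighbor system can mix different scales.

**Example 1.1.** For any nonempty compact $A\subseteq\mathbb R$, the set $\{(s,t)\in A\times A\mid s\le t\}$ is a neighbor system. For instance, $A$ may be a Cantor set.

**Example 1.2.** The set $\{0,1,2,5,8\}^3\setminus\{(1,1,1),(5,5,5)\}$ is a neighbor system with two holes of different sizes.

**Our Results.** Every compact neighbor system is determined by its coordinate values and a canonical family of *layers* (Theorem 3.1). One layer is a bisubmodular polytope. The others are jump systems, one for each distance between consecutive coordinate values. Although the layers share coordinates, a separable convex function can be minimized on each layer independently. For finite sets we also determine exactly which spacings occur (Theorem 3.2).

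The scale of a coordinate can change only at a value whose feasibility depends on at most one other coordinate (Theorem 4.2). If there is no such interior value, the system is a product of a bisubmodular polytope and dilated jump systems. With constant coordinate sum we obtain a complete list: products of base polytopes, dilated M-convex sets, and sets involving at most two coordinates (Theorem 4.1).

The rigidity extends to functions. Let $f$ be Lipschitz on a compact set with constant coordinate sum, with $n\ge3$ and no constant proper partial sum. If every nonoptimal point can be improved by a transfer between two coordinates, under all bounds and linear perturbations, then $f$ is convex or is M-convex on a lattice (Theorem 5.1). In particular, asking for (1.1) with *some* positive step yields the two theories of M-convexity and nothing else (Corollary 5.2). We do not classify functions without the constant-sum assumption.

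Finally, separable convex minimization on a finite neighbor system reduces to the same problem on a jump system. Given oracles for membership and for the sorted coordinate values, the running time is independent of the step lengths (Theorem 6.1).

**Organization of This Paper.** Section 2 collects the basic lemmas. Section 3 constructs the layers. Sections 4 and 5 prove rigidity for sets and for functions, and Section 6 gives the algorithmic consequence.

## 2 Preliminaries

For $S\subseteq E$ put $x(S)=\sum_{e\in S}x(e)$ and $\|x\|_S=\sum_{e\in S}|x(e)|$. The word "closest" refers to $\|\cdot\|=\|\cdot\|_E$ unless stated otherwise. When indices $i,j$ are fixed, $(u,v)$ denotes $u\chi_i+v\chi_j$.

In Sections 2–4, $\mathcal F$ is a neighbor system unless stated otherwise. Translations, coordinate reflections, and nonempty intersections with boxes preserve (NS). Let $\mathcal F_e=\{x(e)\mid x\in\mathcal F\}$. Its elements are the *levels* of $e$, and the bounded components of $\mathbb R\setminus\mathcal F_e$ are its *gaps*.

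A *move* from $x\in\mathcal F$ is a point $x+\alpha d\in\mathcal F$ with $\alpha>0$ and $d\in D$. It is *toward* $y$ if it lies in $[x,y]$. A move $x+\alpha(p+q)$ with $p\neq\pm q$ is *$p$-proper* if $x+\beta p\notin\mathcal F$ for $0<\beta\le\alpha$. It is *proper* if it is $p$-proper or $q$-proper. By (NS), for $p\in\mathrm{inc}(x,y)$ there is a move toward $y$ that either has direction $p$ or is $p$-proper.

Lemmas 2.1, 2.4 and 2.5 adapt the arguments of [14, Section 3.2] to compact sets. For integral sets, Proposition 2.3 is [14, Theorem 4.3].

**Lemma 2.1.** *For $x,y\in\mathcal F$ and $S\subseteq E$, some $z\in\mathcal F\cap[x,y]$ agrees with $y$ on $S$ and satisfies $\|z-x\|_{E\setminus S}\le\|y-x\|_S$.*

*Proof.* Among the points $z\in\mathcal F\cap[x,y]$ with $\|z-x\|_{E\setminus S}\le\|z-x\|_S$, maximize $\|z-x\|_S$. If $z(e)\ne y(e)$ for some $e\in S$, the move given by (NS) preserves the constraint and increases the objective. □

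**Lemma 2.2.** *For $x,y\in\mathcal F$, the vector $y-x$ is a nonnegative combination of directions of moves from $x$ toward $y$.*

*Proof.* By Farkas' lemma, it suffices to find such a direction $d$ with $w\cdot d>0$ whenever $w\cdot(y-x)>0$. Among the maximizers of $w$ on $\mathcal F\cap[x,y]$, let $z$ be closest to $x$. Put $M=\max\{|w(e)|\mid z(e)\ne x(e)\}>0$.

No $p\in\mathrm{inc}(x,z)$ has $w\cdot p=-M$, since a move from $z$ toward $x$ in that coordinate would give a closer maximizer. Hence some $p\in\mathrm{inc}(x,z)$ has $w\cdot p=M$, and a move from $x$ toward $z$ in that coordinate increases $w$. □

Two consequences will be used often. First, $x$ maximizes a linear function on $\mathcal F$ if no move from $x$ increases it. Second, the maximizers of a linear function form a neighbor system. Indeed, if $x$ and $y$ both maximize $w$, then every direction with positive coefficient in Lemma 2.2 satisfies $w\cdot d=0$.

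**Proposition 2.3.** *A nonempty compact set $\mathcal F$ is a neighbor system if and only if $\mathrm{conv}(\mathcal F\cap B)$ is a bisubmodular polytope for every box $B$ meeting $\mathcal F$.*

*Proof.* Assume (NS). By the first consequence, one point of $\mathcal F\cap B$ maximizes all $w$ in a given chamber of the hyperplanes $w\cdot d=0$, $d\in D$. Thus the hull is a polytope. By the second consequence, each edge contains a move, so it is parallel to a vector in $D$.

Conversely, $x$ is a vertex of $\mathrm{conv}(\mathcal F\cap[x,y])$. If $x(e)\ne y(e)$, some edge at $x$ changes coordinate $e$. Its other end is the required move. □

**Lemma 2.4.** *Let $y=x+\alpha(p+q)$ be a $p$-proper move, with $p=\pm\chi_i$ and $q=\pm\chi_j$.*

(i) *If $0\le\gamma<\beta\le\alpha$, then $x+\beta p+\gamma q\notin\mathcal F$.*

(ii) *For $z=x+\beta(p+q)$ with $0\le\beta\le\alpha$, the conditions $z\in\mathcal F$, $z(i)\in\mathcal F_i$ and $z(j)\in\mathcal F_j$ are equivalent.*

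*Proof.* Normalize $x=\mathbf 0$, $p=\chi_i$ and $q=\chi_j$.

(i) If $(\beta,\gamma)\in\mathcal F$, apply Lemma 2.1 from this point toward $x$ with $S=\{j\}$. It gives $(u,0)\in\mathcal F$ with $0<\beta-\gamma\le u\le\beta$, a contradiction.

(ii) By (i), the move between any two points of $\mathcal F$ on the segment is again $p$-proper. We may therefore assume that the open segment from $x$ to $y$ misses $\mathcal F$. We must show that $i$ and $j$ have no level in $(0,\alpha)$.

We first claim that

$$\mathcal F\cap[x,y]\subseteq\{(0,0),(0,\alpha),(\alpha,\alpha)\}.\tag{2.1}$$

A point $(u,v)$ with $0<u<\alpha$ is excluded by applying (NS) from $x$ toward it in coordinate $i$. A point with $0<v<\alpha$ is excluded by applying (NS) from $y$ toward it in coordinate $j$ and using (i). The point $(\alpha,0)$ is excluded by properness.

Suppose that $i$ has a level in $(0,\alpha)$. Then there is a move $z=\gamma(\chi_i+s)$ from $x$, with $0<\gamma<\alpha$ and $s\in\{\mathbf 0\}\cup(U\setminus\{\pm\chi_i\})$.

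- If $s\in\{\mathbf 0,\pm\chi_j\}$, a move from $y$ toward $z$ in coordinate $i$ contradicts (2.1).
- If $s=\pm\chi_k$ with $k\neq j$, apply Lemma 2.1 from $z$ toward $y$ with $S=\{k\}$. It gives $(u,v)\in\mathcal F\cap[x,y]$ with $u\ge\gamma$ and $u+v\le2\gamma<2\alpha$, again contradicting (2.1).

By (i), the reverse move from $y$ to $x$ is $(-q)$-proper, so the same argument applies to $j$. □

**Lemma 2.5.** *Let $x$ and $y=x+\alpha\chi_i$, $\alpha>0$, be consecutive points of $\mathcal F$ on their line. Suppose that a level $t$ of $i$ lies strictly between $x(i)$ and $y(i)$. Then $t=x(i)+\alpha/2$, and some point at level $t$ is a proper move from both $x$ and $y$.*

*Proof.* Let $x=\mathbf 0$. By (NS) there is a move $z=\gamma(\chi_i+q)$ with $0<\gamma\le t$ and $q=\pm\chi_j$, $j\neq i$. Apply Lemma 2.1 from $z$ toward $y$ with $S=\{j\}$. It gives $u\chi_i\in\mathcal F$ with $\gamma\le u\le\min\{2\gamma,\alpha\}$. Hence $u=\alpha$ and $\alpha\le2\gamma\le2t$. Symmetrically, $\alpha\le2(\alpha-t)$. Thus $\gamma=t=\alpha/2$, and $z$ is the required point. □

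**Lemma 2.6.** *Let $x,y\in\mathcal F$ and $p=\pm\chi_i\in\mathrm{inc}(x,y)$. Suppose that $0<\tau\le|y(i)-x(i)|$ and $x(i)+\tau p(i)\in\mathcal F_i$. Then there is a move from $x$ toward $y$ of one of the following forms:*

(a) *$x+\alpha p$, or a $p$-proper move $x+\alpha(p+q)$, with $\alpha\le\tau$;*

(b) *$x+2\tau p$, with no point of $\mathcal F$ strictly between it and $x$.*

*Proof.* A $p$-proper move that is too long can be shortened by Lemma 2.4. If a move in direction $p$ cannot be shortened to length at most $\tau$, apply Lemma 2.5 to the first point of $\mathcal F$ in that direction. □

**Lemma 2.7.** (i) *If every $\mathcal F_e$ is a set of consecutive integers, then $\mathcal F$ is a jump system.*

(ii) *If every $\mathcal F_e$ is an interval, then $\mathcal F$ is a bisubmodular polytope.*

*Proof.* Part (i) is Lemma 2.6 with $\tau=1$.

For (ii), Lemmas 2.4 and 2.5 show that $\mathcal F$ contains the whole segment of every proper move and of every move with direction in $U$. Suppose that $m\in\mathrm{conv}(\mathcal F)\setminus\mathcal F$. Let $x\in\mathcal F$ be nearest to $m$ in the Euclidean norm, and put $w=m-x$. By Lemma 2.2, some move from $x$ increases $w$. Suppose that its direction is $p+q$, labeled so that $w\cdot p>0$. Then either it is $p$-proper or there is a move in direction $p$. In every case $\mathcal F$ contains a segment starting at $x$ along which $w$ increases, contrary to the choice of $x$. So $\mathcal F$ is convex, and Proposition 2.3 applies. □

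## 3 Decomposition of Neighbor Systems into Layers

### 3.1 Results

Let $A$ be the countable set of lengths of gaps of $\mathcal F$, and put $a(e)=\min\mathcal F_e$. For $t\in\mathcal F_e$ and $\alpha\in A$, define

$$\rho^0_e(t)=\text{the Lebesgue measure of }\mathcal F_e\cap[a(e),t],$$

$$\rho^\alpha_e(t)=\text{the number of gaps of }\mathcal F_e\text{ of length }\alpha\text{ below }t.$$

Applying these maps coordinatewise, we have

$$x=a+\rho^0(x)+\sum_{\alpha\in A}\alpha\,\rho^\alpha(x)\qquad\Big(x\in\prod_e\mathcal F_e\Big).\tag{3.1}$$

The *layers* of $\mathcal F$ are $P=\rho^0(\mathcal F)$ and $\mathcal J_\alpha=\rho^\alpha(\mathcal F)$ for $\alpha\in A$.

**Theorem 3.1.** *Every compact neighbor system $\mathcal F$ has the following properties.*

(i) *$P$ is a bisubmodular polytope, and each $\mathcal J_\alpha$ is a finite jump system.*

(ii) *$\mathcal F=\{x\in\prod_e\mathcal F_e\mid\rho^0(x)\in P\text{ and }\rho^\alpha(x)\in\mathcal J_\alpha\text{ for all }\alpha\in A\}$.*

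(iii) *$\mathrm{conv}(\mathcal F)=a+P+\sum_{\alpha\in A}\alpha\,\mathrm{conv}(\mathcal J_\alpha)$.*

(iv) *Let $f(x)=\sum_ef_e(x(e))$ with each $f_e:\mathbb R\to\mathbb R$ convex. There are a constant $c$ and separable convex functions $g^0,g^\alpha$ such that*

$$f(x)=c+g^0(\rho^0(x))+\sum_{\alpha\in A}\alpha\,g^\alpha(\rho^\alpha(x))\qquad(x\in\mathcal F).$$

*A point $x\in\mathcal F$ minimizes $f$ if and only if $\rho^0(x)$ minimizes $g^0$ on $P$ and each $\rho^\alpha(x)$ minimizes $g^\alpha$ on $\mathcal J_\alpha$.*

For finite sets we obtain an exact converse to the rank construction of [14].

**Theorem 3.2.** *Let $\mathcal J$ be a finite jump system whose levels in each coordinate are consecutive integers. Let $\pi=(\pi_e)$ consist of strictly increasing real functions on these levels. Then $\pi(\mathcal J)$ is a neighbor system if and only if*

$$|\pi_i(y(i))-\pi_i(x(i))|=|\pi_j(y(j))-\pi_j(x(j))|\tag{3.2}$$

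*whenever $x,y\in\mathcal J$, $y=x+p+q$, $p=\pm\chi_i$, $q=\pm\chi_j$, $i\ne j$ and $x+p\notin\mathcal J$. Every finite neighbor system has this form.*

### 3.2 Proofs

A family $h=(h_e)$ of continuous nondecreasing functions $h_e:\mathcal F_e\to\mathbb R$ is *admissible* if every proper move changes the $h$-values of its two coordinates by the same absolute amount. The identity is admissible. By Lemma 2.4(ii), the levels of the two coordinates along a proper move form congruent sets. Hence $\rho^0$ and all $\rho^\alpha$ are admissible.

**Lemma 3.3.** *If $h$ is admissible, then $h(\mathcal F)$ is a neighbor system.*

*Proof.* Given two points of $h(\mathcal F)$ that differ in coordinate $i$, choose preimages $x,y$ with $\|x-y\|$ minimum. Take a move $z$ from $x$ toward $y$ that changes $i$ and is either proper or has direction $\pm\chi_i$. If $h_i(z(i))=h_i(x(i))$, admissibility gives $h(z)=h(x)$, contrary to minimality. Otherwise $h(z)$ is the required move from $h(x)$. □

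A *level box* is a box $B=\prod_e[\ell_e,u_e]$ with $\ell_e,u_e\in\mathcal F_e$. For such a box put

$$\delta_h(x,B)=\sum_e\mathrm{dist}\big(h_e(x(e)),\,[h_e(\ell_e),h_e(u_e)]\big).$$

Lovász [9] showed that a jump system has a point closest to all the boxes of a chain simultaneously. The next lemma allows the metric to vary along with the box.

**Lemma 3.4.** *Let $(h^\nu,B_\nu)$ be any family of admissible maps and level boxes, with the boxes totally ordered by inclusion. Then some point of $\mathcal F$ minimizes all the functions $\delta_{h^\nu}(\cdot,B_\nu)$.*

*Proof.* Fix $h$, $B$ and $x\in\mathcal F$. Among the minimizers of $\delta_h(\cdot,B)$, let $y$ be closest to $x$. We claim that

$$\min\{\ell_e,x(e)\}\le y(e)\le\max\{u_e,x(e)\}\qquad(e\in E).\tag{3.3}$$

Suppose, say, that $y(i)>t=\max\{u_i,x(i)\}$. Apply Lemma 2.6 from $y$ toward $x$ with $\tau=y(i)-t$.

In case (a), the $i$th term of $\delta_h$ decreases by the change in $h_i$. At most one other term changes, and by no more than that amount. In case (b), the two gaps crossed have equal $h_i$-length, by Lemma 2.5 and admissibility. The $i$th term decreases by this length across the first gap and increases by at most this length across the second. Both cases give a minimizer closer to $x$, which proves (3.3).

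For a finite family with $B_1\supseteq\dots\supseteq B_m$, use induction. Let $x$ minimize the first $m-1$ functions, and choose $y$ as above for $(h^m,B_m)$. By (3.3), no term of $\delta_{h^\nu}(y,B_\nu)$ exceeds the corresponding term for $x$. Thus $y$ minimizes all $m$ functions. The general case follows by compactness. □

*Proof of Theorem 3.1.* (i) The levels of $P$ form intervals, and those of $\mathcal J_\alpha$ are consecutive integers. Apply Lemmas 3.3 and 2.7.

(ii) For every level box $B$, (3.1) and monotonicity give

$$\delta_{\mathrm{id}}(x,B)=\delta_{\rho^0}(x,B)+\sum_{\alpha\in A}\alpha\,\delta_{\rho^\alpha}(x,B).\tag{3.4}$$

Let $z$ belong to the right-hand side of (ii), and take $B=\{z\}$. Each term on the right of (3.4) has minimum zero on $\mathcal F$. By Lemma 3.4 they vanish at a common point, which must be $z$. The other inclusion is immediate.

(iv) Replace $f_e$ on each gap by its chord. It stays convex and Lipschitz on $\mathrm{conv}(\mathcal F_e)$, and its values at the levels do not change. For $\lambda\ge0$, let $\ell_e(\lambda)$ be the least minimizer of $f_e(t)+\lambda t$ on this interval, and let $u_e(\lambda)$ be the greatest minimizer of $f_e(t)-\lambda t$. Both are levels, since $f_e$ is affine on gaps. The resulting level boxes $B_\lambda$ increase with $\lambda$ and eventually contain $\mathcal F$.

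For almost every $t$, we have $t>u_e(\lambda)$ exactly when $f'_e(t)>\lambda$, and $t<\ell_e(\lambda)$ exactly when $f_e'(t)<-\lambda$. Fubini's theorem gives

$$f(x)=c+\int_0^\infty\delta_{\mathrm{id}}(x,B_\lambda)\,d\lambda .$$

For admissible $h$, define on the bounding box of $h(\mathcal F)$ the separable convex function

$$g^h(\xi)=\int_0^\infty\sum_e\mathrm{dist}\big(\xi(e),[h_e(\ell_e(\lambda)),h_e(u_e(\lambda))]\big)\,d\lambda.\tag{3.5}$$

Let $g^0$ and $g^\alpha$ be these functions for $h=\rho^0$ and $h=\rho^\alpha$. Integrating (3.4) gives the stated formula.

By Lemma 3.4, one point minimizes $\delta_h(\cdot,B_\lambda)$ for all $h$ and $\lambda$. It therefore minimizes every summand of the formula. Consequently, the minimizers of the sum are exactly the common minimizers of the summands.

(iii) If $f(x)=w\cdot x$, then $g^h(\xi)$ equals $w\cdot\xi$ plus a constant. By (3.1) and (iv), the two compact convex sets in (iii) have the same support function. □

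*Proof of Theorem 3.2.* By Lemma 2.4, every proper move in $\mathcal J$ is a sequence of proper moves with $\alpha=1$. So (3.2) makes $\pi$ admissible, and Lemma 3.3 applies. Conversely, if $\pi(\mathcal J)$ is a neighbor system, the only possible move from $\pi(x)$ toward $\pi(y)$ in coordinate $i$ is $\pi(y)$ itself. This gives (3.2).

For a finite neighbor system, the rank map $r=\sum_{\alpha\in A}\rho^\alpha$ is admissible and injective. Its image is a jump system by Lemmas 3.3 and 2.7, and we take $\pi=r^{-1}$. □

## 4 Rigidity of Neighbor Systems

### 4.1 Results

A set with constant coordinate sum is *inseparable* if $x(S)$ is nonconstant on it for every nonempty proper subset $S$ of $E$.

**Theorem 4.1.** *A nonempty compact set with constant coordinate sum is a neighbor system if and only if it is a direct product of sets of the following kinds:*

(a) *compact sets with constant sum in at most two coordinates;*

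(b) *base polytopes;*

(c) *sets $a+\varepsilon\mathcal J$, where $\varepsilon>0$ and $\mathcal J$ is a finite M-convex set.*

*An inseparable neighbor system with $n\ge3$ is of kind* (b) *or* (c).

Now drop the constant-sum assumption and let $n\geq2$. A level $t$ of $i$ is *interior* if $\min\mathcal F_i<t<\max\mathcal F_i$. It is *regular* if $\mathcal F_i$ contains an open interval around $t$, or if $t$ is the common endpoint of two gaps of equal length. It is *planar* if there are $j\ne i$ and an interval $I$ such that

$$x+(t-x(i))\chi_i\in\mathcal F\iff x(j)\in I\qquad(x\in\mathcal F).$$

The choice $I=\mathbb R$ is allowed. Every level in Example 1.1 is planar. In Example 1.2, the scale changes at the planar level $2$.

**Theorem 4.2.** *Every interior level of a compact neighbor system with $n\ge2$ is regular or planar.*

**Corollary 4.3.** *A compact neighbor system with $n\ge2$ and no planar interior level is a direct product of a bisubmodular polytope and translated, dilated jump systems. Some of these factors may be absent.*

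### 4.2 Proofs

#### 4.2.1 Proof of Theorem 4.1

Sets of kinds (a)–(c) satisfy (NS), and so do their products.

Conversely, let $\mathcal F$ be a neighbor system with constant sum. All moves have directions $\chi_i-\chi_j$ and are proper. Let $G(x)$ be the graph on $E$ whose edges are the supports of the directions of moves from $x$. By Lemma 2.2, the sum over $S$ is constant on $\mathcal F$ exactly when no edge of $G(x)$ leaves $S$. So the components of $G(x)$ do not depend on $x$.

Let $S$ be a component and $x,y\in\mathcal F$. Among the points agreeing with $x$ outside $S$, one closest to $y$ agrees with $y$ on $S$, by (NS). Thus $\mathcal F$ is the product of its projections onto the components. It remains to treat an inseparable $\mathcal F$ with $n\ge3$.

If there are no gaps, Lemma 2.7 gives (b). Otherwise fix a gap, of length $\varepsilon$. Call the direction $d=\chi_i-\chi_j$ of a move from $x$ *short* if $(x(i),x(i)+\varepsilon)$ is a gap of $\mathcal F_i$. By Lemma 2.4, this holds exactly when $(x(j)-\varepsilon,x(j))$ is a gap of $\mathcal F_j$, and it implies $x+\varepsilon d\in\mathcal F$. By (NS), a point at the lower end of the fixed gap has a short direction.

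*Claim.* If one direction at $x$ is short, then all directions at $x$ are short.

Since $G(x)$ is connected and $n\ge3$, it suffices to pass from a short direction $d$ to a direction $d'$ sharing exactly one coordinate with it. If the shared coordinate has the same sign in both, this is immediate. Otherwise, after replacing $\mathcal F$ by $-\mathcal F$ if necessary, we have $d=\chi_i-\chi_j$ and $d'=\chi_j-\chi_k$.

Put $u=x+\varepsilon d$, and let $v=x+\beta d'$ be a move. A move from $u$ toward $v$ in coordinate $k$ must have direction $\chi_j-\chi_k$. This direction is short at $u$, because the gap above $u(j)$ has length $\varepsilon$. Hence the gap below $u(k)=x(k)$ has length $\varepsilon$, so $d'$ is short at $x$. This proves the claim.

If $d$ is short at $x$, then $-d$ is short at $x+\varepsilon d$. Starting from a point with a short direction, we can therefore keep moving toward any $y\in\mathcal F$, reducing the distance by $2\varepsilon$ each time, until we reach $y$. It follows that $\mathcal F=a+\varepsilon\mathcal J$ with $\mathcal J\subseteq\mathbb Z^E$, and that all directions are short everywhere. Thus $\mathcal J$ satisfies (NS) with $\alpha=1$. This one-sided exchange property characterizes M-convex sets [10, Theorem 4.3]. □

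#### 4.2.2 Proof of Theorem 4.2

We use Theorem 4.1 in the following form.

**Lemma 4.4.** *Let $B$ be a box in which only the coordinates $i,j,k$ vary. Let $w$ be a $\{0,\pm1\}$-vector with support $\{i,j,k\}$, and let $H$ be the set of maximizers of $w$ on $\mathcal F\cap B$. Suppose that all three coordinates vary on $H$. If $y\in H$ has two proper moves of $\mathcal F$ that lie in $H$, one raising and one lowering coordinate $i$, then $y(i)$ is regular.*

*Proof.* After reflections, $H$ is an inseparable neighbor system with constant sum in three coordinates. By Theorem 4.1, it is convex or a dilated M-convex set. So $\mathcal F$ contains both segments of the two moves, or meets both at the same constant spacing $\varepsilon$. Lemma 2.4(ii) transfers this to the levels of $i$. □

Fix an interior level $t$ of $i$ that is not regular, and put $\Sigma=\{x\in\mathcal F\mid x(i)=t\}$. A *corner* is a triple $(y,p,q)$ such that $y\in\Sigma$, $p=\pm\chi_i$, and $y$ has a $q$-proper move in direction $p+q$.

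**Lemma 4.5.** *Let $(y,p,q)$ be a corner.*

(i) *There is a move from $y$ whose direction $d$ satisfies $p\cdot d<0$. Every such move is proper and has direction $-(p+q)$.*

(ii) *Every $x\in\Sigma$ satisfies $q\cdot x\le q\cdot y$.*

*Proof.* Normalize $y=\mathbf 0$, $p=\chi_i$ and $q=\chi_j$, and let $y'=(\alpha,\alpha)$ be the $q$-proper move. By Lemma 2.4(i), we have $(u,\alpha)\notin\mathcal F$ for $0\le u<\alpha$. The same holds for $u<0$, since otherwise Lemma 2.5 would make $t=0$ regular. Apply Lemma 2.1 from any $x\in\mathcal F$ toward $y'$ with $S=E\setminus\{i\}$. This yields

$$\alpha-x(i)\le\|x-y'\|_{E\setminus\{i\}}.\tag{4.1}$$

For $r=\pm\chi_k$ with $k\notin\{i,j\}$, consider the points of $\mathcal F$ supported on $\{i,j,k\}$ with $x(j)\le\alpha$ and $r\cdot x\ge0$. By (4.1), they satisfy $x(j)-x(i)-r\cdot x\le0$. Let $H_r$ be the set of those attaining equality. It contains $\mathbf 0$ and $y'$.

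(i) Since $t$ is interior, there is a move $z=\gamma(-\chi_i+s)$ from $\mathbf 0$. For any such move, (4.1) gives $\alpha+\gamma\le\|\gamma s-\alpha\chi_j\|$. This excludes $s=\mathbf 0$ and $s=\chi_j$, so $z$ is proper. If $s=\pm\chi_k$ with $k\ne j$, then $z\in H_s$, and Lemma 4.4 makes $t$ regular. Hence $s=-\chi_j$.

(ii) Fix $z=(-\gamma,-\gamma)$ as in (i). If (ii) fails, there is a move from $\mathbf 0$ in direction $\chi_j$ or $\chi_j+r$, with $r$ as above.

Suppose that $\chi_j$ is such a direction. The first point of $\mathcal F$ in this direction lies beyond the level $\alpha$, so it is $(0,2\alpha)$ by Lemma 2.5. Apply Lemma 2.1 from this point toward $z$ with $S=\{i\}$. It gives $(-\gamma,v)\in\mathcal F$ with $2\alpha-\gamma\le v\le2\alpha$. Then $|v-\alpha|<\alpha+\gamma$, contradicting (4.1).

Otherwise there is a $\chi_j$-proper move $\beta(\chi_j+r)$, and by Lemma 2.4 we may take $\beta\le\alpha$. This point, $y'$ and $z$ all lie in $H_r$. Lemma 4.4 again makes $t$ regular, a contradiction. □

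Let $C$ be the set of vectors $q$ that occur in corners, and put $b_q=\max_{x\in\Sigma}q\cdot x$. We claim that, for $x\in\mathcal F$,

$$x+(t-x(i))\chi_i\in\mathcal F\iff q\cdot x\le b_q\ \text{ for all }q\in C.\tag{4.2}$$

The forward implication is clear. If the left side fails, let $y\in\Sigma$ be closest to $x$, and take $q\in\mathrm{inc}(y,x)\setminus\{\pm\chi_i\}$. Every move from $y$ toward $x$ must leave $\Sigma$. Hence the move in the coordinate of $q$ gives a corner $(y,p,q)$. By Lemma 4.5(ii), we have $q\cdot x>q\cdot y=b_q$. This proves (4.2).

It remains to show that $C$ involves at most one coordinate. First note that if $(y,p,q)$ is a corner, then so is $(y_1,p,q)$ for every $y_1\in\Sigma$ with $q\cdot y_1=b_q$. Indeed, apply (NS) from $y_1$ toward the point $y+\alpha(p+q)$ in the coordinate of $q$. The resulting move must leave $\Sigma$, so it has direction $p+q$, and it is $q$-proper.

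Suppose that $q=\pm\chi_j$ and $r=\pm\chi_k$ belong to $C$, with $j\ne k$. Among the points of $\Sigma$ with $q\cdot x=b_q$, choose $y$ maximizing $r\cdot x$. It belongs to a corner $(y,p,q)$.

If $r\cdot y=b_r$, then $y$ also belongs to a corner $(y,p',r)$. It then has moves in both directions $\pm(p'+r)$. One of these contradicts Lemma 4.5(i) for $(y,p,q)$.

If $r\cdot y<b_r$, then (NS) within $\Sigma$ and the choice of $y$ give a move in direction $r-q$. Put $w=q+r-p$. Every direction $d$ of a move from $y$ satisfies $w\cdot d\le0$:

- If $p\cdot d<0$, then $d=-(p+q)$.
- If $p\cdot d>0$, then $w\cdot d\le-1+1$.
- If $p\cdot d=0$, then $q\cdot d\le0$, and $q\cdot d=0$ forces $r\cdot d\le0$ by the choice of $y$.

Thus $y$ maximizes $w$ on $\mathcal F$. The moves in directions $\pm(p+q)$ and $r-q$ preserve $w$, so Lemma 4.4 makes $t$ regular, a contradiction.

Hence $C\subseteq\{\pm\chi_j\}$ for some $j\neq i$, and (4.2) says that $t$ is planar. □

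*Proof of Corollary 4.3.* All interior levels are regular, so each $\mathcal F_e$ is an interval or a finite arithmetic progression. Each coordinate therefore varies in at most one layer. Apply Theorem 3.1(i) and (ii). □

## 5 Rigidity of M-Convex Functions

### 5.1 Results

In this section $\mathcal F$ is any nonempty compact set with constant coordinate sum, and $f:\mathcal F\to\mathbb R$ is Lipschitz continuous. The latter is automatic if $\mathcal F$ is finite. We set $f=+\infty$ outside $\mathcal F$. Every move has the form $x+\alpha(\chi_i-\chi_j)$, and we call it a *transfer*. Consider the following property.

> **(T)** Let $B$ be a box and $w\in\mathbb R^E$. If $x\in\mathcal F\cap B$ does not minimize $f(z)-w\cdot z$ on $\mathcal F\cap B$, then some transfer from $x$ within $B$ has a smaller value.

In other words, exact minimization over pairs of coordinates never stops at a nonoptimal point.

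**Theorem 5.1.** *Let $n\ge3$, let $\mathcal F$ be compact and inseparable, and let $f$ be Lipschitz on $\mathcal F$. Then $f$ satisfies* (T) *if and only if one of the following holds.*

(a) *$\mathcal F$ is a base polytope, $f$ is convex, and for every $x\in\mathcal F$,*

$$\partial f(x)=\{w\mid w(i)-w(j)\le f'(x;\chi_i-\chi_j)\text{ for all }i\ne j\}.$$

(b) *$\mathcal F=a+\varepsilon\mathcal J$ for a finite M-convex set $\mathcal J$ and $\varepsilon>0$, and $z\mapsto f(a+\varepsilon z)$ is a discrete M-convex function.*

**Corollary 5.2.** *Under the assumptions of Theorem 5.1, the following are equivalent.*

(i) *For all $x,y\in\mathcal F$ and $i$ with $x(i)>y(i)$, inequality* (1.1) *holds for some $j$ and some $\alpha$ with $0<\alpha\le\min\{x(i)-y(i),\,y(j)-x(j)\}$.*

(ii) *Either $f$ is M-convex in the continuous sense of* [11], *or $f$ is as in Theorem 5.1*(b).

The assumption $n\ge3$ is necessary. For $n=2$, every function satisfies both (T) and (i).

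### 5.2 Proofs

For $x,y\in\mathcal F$, let $D(x,y)$ be the set of directions of transfers from $x$ toward $y$. For $d\in D(x,y)$ put

$$\sigma_d=\inf\Big\{\frac{f(x+\tau d)-f(x)}{\tau}\ \Big|\ \tau>0,\ x+\tau d\in\mathcal F\cap[x,y]\Big\}.$$

**Lemma 5.3.** *If $f$ satisfies* (T), *then there are $\lambda_d\ge0$, $d\in D(x,y)$, with*

$$y-x=\sum_d\lambda_dd,\qquad\sum_d\lambda_d\sigma_d\le f(y)-f(x).$$

*Proof.* Let $K$ be a Lipschitz constant of $f$ for $\|\cdot\|$, so that $\sigma_d\ge-2K$. The system $w\cdot d\le\sigma_d$, $d\in D(x,y)$, has the solution $w=-K\,\mathrm{sign}(y-x)$. For any solution $w$, property (T) on the box $[x,y]$ gives $w\cdot(y-x)\le f(y)-f(x)$. Apply linear programming duality. □

#### 5.2.1 Necessity in Theorem 5.1

By Lemma 5.3, $\mathcal F$ is a neighbor system. Theorem 4.1 leaves two cases.

**Lattice case.** Normalize so that $\mathcal F$ is an M-convex set in $\mathbb Z^E$. By the local exchange theorem [10, Theorem 6.4], it suffices to prove the following for $x,y\in\mathcal F$ with $\|x-y\|=4$. There are directions $d,d'$ of the form $\chi_i-\chi_j$ such that $y-x=d+d'$ and

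$$f(x+d)+f(x+d')\le f(x)+f(y).\tag{5.1}$$

Suppose that $y-x$ has three or four nonzero components. Then all transfers from $x$ toward $y$ have $\alpha=1$. With three components, the representation in Lemma 5.3 is unique and gives (5.1). With four, it is a convex combination of the two possible pairings, and one of them satisfies (5.1).

Otherwise we may write $y=x+2(\chi_1-\chi_2)$. The midpoint $m$ belongs to $\mathcal F$. Since $G(m)$ is connected and $n\ge3$, some unit transfer from $m$ changes exactly one of the coordinates $1,2$. By symmetry, assume that it is $u=m+\chi_3-\chi_1$. Put $v=m+\chi_3-\chi_2$. The three-component case, applied to $u,y$ and then to $v,x$, gives

$$f(m)+f(v)\le f(u)+f(y),\qquad f(m)+f(u)\le f(v)+f(x).$$

The first inequality shows in particular that $v\in\mathcal F$. Adding the two gives $2f(m)\le f(x)+f(y)$, as required.

**Convex case.** Here $\mathcal F$ is a base polytope of dimension $n-1$. We first prove that $f$ is convex on every segment in the relative interior with direction $\chi_i-\chi_j$.

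Suppose that this fails for the direction $\chi_1-\chi_2$, and let $\varphi(s)$ be the restriction of $f$ to such a segment. For small $c>0$, the function $\varphi(s)+cs^2$ is still nonconvex, so it lies above its chord on some interval. Subtracting an affine function from $f$ preserves (T). We may therefore assume that there are relative interior points $x$ and $y=x+L(\chi_1-\chi_2)$, $L>0$, with

$$f(x)=f(y)=0,\qquad f(x+s(\chi_1-\chi_2))\ge cs(L-s)\quad(0\le s\le L).\tag{5.2}$$

Choose $\delta_0\in(0,L)$ so that, for $0<\delta\le\delta_0$, the points

$$x_\delta=x+\delta(\chi_3-\chi_2),\qquad y_\delta=y+\delta(\chi_3-\chi_1)$$

lie in $\mathcal F$. Let $\mu$ and $\nu$ be the infima of $f(x_\delta)/\delta$ and $f(y_\delta)/\delta$ over this range. Both are finite because $f$ is Lipschitz.

The only representation of $y_\delta-x$ by transfers toward $y_\delta$ is

$$y_\delta-x=(L-\delta)(\chi_1-\chi_2)+\delta(\chi_3-\chi_2).$$

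The first direction has $\sigma_d\ge c\delta$ by (5.2), and the second has $\sigma_d\ge\mu$. Lemma 5.3 gives $f(y_\delta)\ge(L-\delta)c\delta+\delta\mu$. Hence $\nu\ge\mu+c(L-\delta_0)$. The same argument from $y$ toward $x_\delta$ gives $\mu\ge\nu+c(L-\delta_0)$, a contradiction.

By Rademacher's theorem, $f$ is differentiable, relative to the affine hull of $\mathcal F$, at a dense set of relative interior points. Let $w$ be the gradient at such a point $x$. By the convexity just proved, no transfer from $x$ decreases $f(z)-w\cdot z$. By (T), $x$ is a global minimizer of this function. Thus $f$ has supporting affine functions with bounded slopes at a dense set of points. By continuity, $f$ is convex.

Finally, suppose that $w$ satisfies the inequalities in (a) at a point $x\in\mathcal F$. Then no transfer from $x$ decreases $f(z)-w\cdot z$, so $w\in\partial f(x)$ by (T). The reverse inclusion always holds. □

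#### 5.2.2 Sufficiency in Theorem 5.1

Discrete M-convexity is preserved by restriction to a box and by addition of a linear function. So (b) implies (T), by the local optimality criterion for M-convex functions [10, Theorem 6.26].

Assume (a), and let $x,y\in\mathcal F\cap B$. The set $\partial f(x)$ is nonempty because $f$ is convex and Lipschitz on $\mathcal F$. Linear programming duality gives

$$f(y)-f(x)\ge\max_{v\in\partial f(x)}v\cdot(y-x)=\min\Big\{\sum_d\lambda_df'(x;d)\ \Big|\ \lambda\ge0,\ \sum_d\lambda_dd=y-x\Big\},$$

where $d$ ranges over the directions of transfers from $x$. Choose an optimal $\lambda$ with minimum sum. Since $f'(x;\cdot)$ is sublinear, no coordinate is both raised and lowered by the directions used. Hence all of them point toward $y$.

If no transfer within $B$ decreases $f(z)-w\cdot z$, these directions satisfy $f'(x;d)\ge w\cdot d$. It follows that $f(y)-f(x)\ge w\cdot(y-x)$, which proves (T). □

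#### 5.2.3 Proof of Corollary 5.2

Clearly (ii) implies (i). Assume (i), and suppose that $x\in\mathcal F\cap B$ does not minimize $f(z)-w\cdot z$ on $\mathcal F\cap B$. Let $y$ be a minimizer closest to $x$. The exchange in (i) moves $y$ closer to $x$, so it strictly increases the value at $y$. By (1.1), it strictly decreases the value at $x$. Thus (T) holds, and Theorem 5.1 applies. In case (a), convexity extends (1.1) from the given $\alpha$ to all smaller steps, which is the continuous exchange axiom. □

## 6 Separable Convex Optimization on Neighbor Systems

Let $\mathcal F$ be a finite neighbor system, with levels $\pi_e(0)<\dots<\pi_e(m_e)$ in coordinate $e$. Put $M=2+\max_em_e$.

**Theorem 6.1.** *Suppose that we are given a point of $\mathcal F$, the numbers $m_e$, and unit-time oracles for membership in $\mathcal F$, for the maps $\pi_e$, and for convex functions $f_e:\mathbb R\to\mathbb R$. Then $\sum_ef_e(x(e))$ can be minimized over $\mathcal F$ with $\mathrm O(n^4\log^2M)$ oracle calls and arithmetic operations.*

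*Proof.* Let $r=\sum_{\alpha\in A}\rho^\alpha$ be the rank map, and let $g=g^r$ be given by (3.5). On $\mathcal F$ we have $g\circ r=\sum_\alpha g^\alpha\circ\rho^\alpha$. These summands have a common minimizer. By Theorem 3.1(iv), $x$ therefore minimizes $f$ on $\mathcal F$ exactly when $r(x)$ minimizes $g$ on the jump system $r(\mathcal F)$. Evaluating (3.5) across one gap gives

$$g_e(k+1)-g_e(k)=\frac{f_e(\pi_e(k+1))-f_e(\pi_e(k))}{\pi_e(k+1)-\pi_e(k)}.$$

Find the ranks of the initial point by binary search. Then run the domain reduction algorithm on $r(\mathcal F)$; see [15], or [14, Theorem 6.9] with step bound $2$. It takes $\mathrm O(n^4\log^2M)$ time. It uses the objective only through differences between points at distance at most two, which the formula above supplies. Each membership test takes one call to the oracle for $\mathcal F$, and the rank vectors tested are converted by updating their changed coordinates. □

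**Remark 6.2.** The substitution $f_e\circ\pi_e$ considered in [14, Remark 6.1] can be nonconvex. Using the slopes of $f_e$ as increments preserves both convexity and the set of minimizers. Some access to the levels is unavoidable: for $\mathcal F=\{0,t\}$ with an unknown integer $t\in[1,\Phi]$, finding the maximum from the initial point $0$ takes $\Omega(\Phi)$ membership queries.
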